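\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcounter{claim}
\renewcommand{\theclaim}{\Alph{claim}}
\newenvironment{claim}{\refstepcounter{claim}%
\par\medskip\par\noindent{\it Claim~\theclaim.~}~\rm}%
{\par\smallskip\par}
\newenvironment{subproof}{\par\noindent{\sl Proof of Claim~\theclaim.~}}%
{$\,\triangleleft$\par\medskip\par}

\newcommand{\Mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\cor}{\mathsf{CR}}
\newcommand{\dcor}{\mathsf{D\mbox{-}CR}}
\newcommand{\Fq}{\mathbb{F}_q}

\title{On Recognizing Connectedness from\\ an Incomplete Color Refinement Deck}
\author{Claude}
\date{Autonomous unpublished manuscript}

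\begin{document}

\maketitle

\begin{abstract}
Arvind, K\"obler, and Verbitsky proved that the connectedness of an $n$-vertex graph is
determined by its $n$ vertex-deleted subgraphs, even if these are known only up to color
refinement equivalence. We prove that this remains true when fewer than $\sqrt n/2$ of the
subgraphs are missing. The bound is optimal up to a constant factor: for infinitely many $n$,
the loss of $8\sqrt n$ subgraphs can make recognition impossible. We also show that the
complete collection determines the number of connected components and their orders, and that
connectedness is determined by the color refinement invariants of the $(n-\ell)$-vertex induced
subgraphs whenever $n$ is large and $1\le\ell\le\ln n/\ln\ln n$.
\end{abstract}

\section{Introduction}

Deleting a vertex $v$ from a graph $G$ leaves a subgraph $G\setminus v$, whose isomorphism type
is called a \emph{card} of $G$. The $n$ cards of an $n$-vertex graph form its \emph{deck}.
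The reconstruction conjecture of Kelly and Ulam \cite{Kelly57,Ulam60} asserts that for $n\ge3$
the deck identifies the graph. Connectedness was among the first properties shown to be
determined by the deck (Harary \cite{Harary64}).

Arvind, K\"obler, and Verbitsky \cite{AKV24} discovered that much less than the isomorphism
types of the subgraphs is needed for this. Let $\cor(G)$ be the multiset of vertex colors that
the \emph{color refinement} algorithm produces on $G$; see Section~\ref{s:prel}. This invariant
describes $G$ up to fractional isomorphism \cite{ScheinermanU97} or, equivalently, up to
equivalence in two-variable counting logic \cite{ImmermanL90}. It does not determine
connectedness, as it takes the same value on the cycle $C_6$ and on the disjoint union $2C_3$ of
two triangles. We call $\cor(G\setminus v)$ a \emph{CR-card} of $G$ and write $\dcor(G)$ for the
multiset of all $n$ CR-cards.

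\begin{theorem}[Arvind, K\"obler, and Verbitsky \cite{AKV24}]\label{thm:akv}
For graphs $G$ with at least three vertices, $\dcor(G)$ determines whether $G$ is connected.
\end{theorem}

The proof in \cite{AKV24} starts by recovering the iterated degrees of the vertices, a step that
uses the whole deck. We ask how many of the CR-cards are really needed. The number of
\emph{common CR-cards} of $G$ and $H$ is the size of the multiset intersection of $\dcor(G)$ and
$\dcor(H)$. For a connected and a disconnected graph, Theorem~\ref{thm:akv} bounds this number
by $n-1$. Our main result replaces the gap of $1$ by a gap of the optimal order of magnitude.

\begin{theorem}\label{thm:main}
A connected graph and a disconnected graph on $n\ge3$ vertices have at most $n-\sqrt n/2$ common
CR-cards. Thus, connectedness is determined by any collection of more than $n-\sqrt n/2$ CR-cards.
If $n-1$ is prime, then the number of common CR-cards is also at most $2n/3+1$.
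\end{theorem}

\begin{theorem}\label{thm:tight}
For infinitely many $n$, there are a connected graph and a disconnected graph on $n$ vertices
with more than $n-8\sqrt n$ common CR-cards.
\end{theorem}

By the last statement of Theorem~\ref{thm:main}, Theorem~\ref{thm:tight} cannot be extended to all
large~$n$. Below we compare these results with what is known about ordinary decks, and we
strengthen Theorem~\ref{thm:akv} in two more directions.

\paragraph{Graph reconstruction.}
Bowler, Brown, Fenner, and Myrvold \cite{BowlerBFM11} proved that a connected and a disconnected
graph share at most $\lfloor n/2\rfloor+1$ ordinary cards. Theorem~\ref{thm:tight} shows that
their theorem does not carry over to CR-cards, even with $1/2$ replaced by any constant
smaller than~$1$.

Instead of taking fewer cards, one can take smaller ones. Spinoza and West \cite{SpinozaW19}
showed that connectedness is determined by the isomorphism types of the $(n-\ell)$-vertex induced
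subgraphs for $\ell$ up to order $\sqrt{\log n/\log\log n}$. Groenland, Johnston, Scott, and Tan
\cite{GroenlandJST23} extended the range to $\ell\le n/10$ by counting subgraphs in the cards.
This method does not apply to color refinement, which cannot even count triangles.
Nevertheless, the number of deleted vertices in Theorem~\ref{thm:akv} can be allowed to grow.

\begin{theorem}\label{thm:small}
Let $\ell\ge1$ and $n\ge(4\ell)^{\ell+2}$. Whether an $n$-vertex graph $G$ is connected is determined
by the multiset of the invariants $\cor(G\setminus S)$, where $S$ ranges over the $\ell$-element
sets of vertices.
\end{theorem}

For large $n$, this covers all $\ell\le\ln n/\ln\ln n$. We do not claim that this range is optimal.

\paragraph{Consequences for GNNs.}
A \emph{$k$-Reconstruction GNN} of Cotta, Morris, and Ribeiro \cite{CottaMR21} applies a graph
neural network to all $k$-vertex induced subgraphs of its input and pools the results.
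Since GNNs can match the power of color refinement \cite{MorrisRFHLRG19}, Theorem~\ref{thm:small}
has the following consequence, which was obtained in \cite{AKV24} for $k=n-1$.

\begin{corollary}
If $n$ is sufficiently large and $n-\ln n/\ln\ln n\le k<n$, then $k$-Reconstruction GNNs can
recognize the connectedness of $n$-vertex graphs.
\end{corollary}

\paragraph{Isomorphism invariants of graphs.}
It is a classical fact that the ordinary deck of a disconnected graph reveals all its connected
components \cite{Kelly57,Harary64}. A good part of this information is already present in $\dcor(G)$.

\begin{theorem}\label{thm:comp}
Let $G$ and $H$ be graphs on $n\ge3$ vertices with $\dcor(G)=\dcor(H)$. Then the components of $G$
can be paired with the components of $H$ so that paired components have the same degree sequence
and, for all but at most one pair, the same invariant $\cor$. In particular, $\dcor(G)$ determines
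the number of components of $G$ and their orders.
\end{theorem}

Unlike connectedness, the number of components cannot be recovered when six CR-cards are missing.
Indeed, the graphs obtained by adding to an arbitrary graph a disjoint copy of $C_6$ or of $2C_3$
differ in at most six CR-cards.

\medskip

From \cite{AKV24} we take the idea of comparing components by their sets of colors, and the
observation that a connected card of one graph severely restricts the components of the other.
Our proofs do not rely on Theorem~\ref{thm:akv}.

\section{Color refinement}\label{s:prel}

All graphs are finite and simple. We write $V(G)$ for the vertex set of $G$, $|G|$ for its
cardinality, $N_G(x)$ for the set of neighbors of $x$, and $G+H$ for the disjoint union.
A \emph{component} is a connected component. A vertex $v$ of a connected graph $G$ is a
\emph{cut vertex} if $G\setminus v$ has at least two components, and a \emph{non-cut vertex} otherwise.

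Color refinement starts with a color $C^0_G(x)$ that is the same for all vertices of all graphs,
and computes
$$
C^{i+1}_G(x)=\Mset{C^i_G(y)}_{y\in N_G(x)}\qquad(i\ge0),
$$
where double braces indicate a multiset. As in \cite{AKV24}, the \emph{color} of $x$ is the whole
sequence $C_G(x)=(C^i_G(x))_{i\ge0}$, and $\cor(G)=\Mset{C_G(x)}_{x\in V(G)}$. Graphs with the same
value of $\cor$ are \emph{CR-equivalent}. A \emph{color class} of $G$ consists of all vertices of
one color occurring in~$G$.

We need two standard facts. First, if a vertex has color $\alpha$, then the number of its neighbors
of color $\beta$ depends only on $\alpha$ and $\beta$, and not on the vertex or the graph.
We denote this number by $d(\alpha,\beta)$. Indeed, $C^{i+1}$ determines $C^i$ by induction on $i$.
Hence, on any two given graphs, $C^i$ and $C$ separate the same pairs of vertices once $i$ is large,
and $C^{i+1}$ lists the $C^i$-colors of the neighbors. In particular, the color of a vertex
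determines its degree.

Second, a partition $X_1,\ldots,X_k$ of $V(G)$ is \emph{equitable with matrix $(d_{ij})$} if every
vertex in $X_i$ has exactly $d_{ij}$ neighbors in $X_j$. If two graphs have equitable partitions
with the same matrix and the same sizes of corresponding cells, then they are CR-equivalent. This is
because, by induction, the color of a vertex in each round depends only on the index of its cell.

\section{Useful lemmas}

\begin{definition}
The \emph{type} of a connected graph is the set of colors occurring in it. A component of type $\tau$
is a \emph{$\tau$-component}, and $\mu_\tau(G)$ is the total number of vertices in the
$\tau$-components of $G$. A nonempty graph is \emph{$\tau$-pure} if all its components have type
$\tau$, and \emph{pure} if it is $\tau$-pure for some~$\tau$.
\end{definition}

Connected graphs of the same type are called CR-similar in \cite{AKV24}, where they are compared by
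means of universal covers. We use instead the \emph{spectral radius} $\rho(G)$, the largest
eigenvalue of the adjacency matrix. It equals the largest spectral radius of a component.
By the Perron--Frobenius theorem \cite[Section 8.8]{GodsilR01}, a subgraph $F'$ of $F$ satisfies
$\rho(F')\le\rho(F)$, and
\begin{equation}\label{eq:PF}
\rho(F')<\rho(F)\quad\text{if $F$ is connected and $F'\ne F$.}
\end{equation}
The next lemma collects known facts; see \cite[Section 3]{AKV24} and
\cite[Chapter 6]{ScheinermanU97}.

\begin{lemma}\label{lem:types}
\hfill
\begin{enumerate}[\bf 1.]
\item Any two types are equal or disjoint.
\item All $\tau$-pure graphs have the same proportion of vertices of each color. They also have
the same spectral radius, which we denote by $\rho(\tau)$.
\item $\cor(G)=\cor(H)$ if and only if $\mu_\tau(G)=\mu_\tau(H)$ for every type $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
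A type containing a color $\alpha$ consists exactly of the colors reachable from $\alpha$ by steps
$\beta\to\gamma$ with $d(\beta,\gamma)>0$. This proves Part~1. The sizes $n_\alpha$ of the color
classes of a $\tau$-pure graph satisfy $n_\alpha d(\alpha,\beta)=n_\beta d(\beta,\alpha)$, which
therefore determines them up to a common factor. The matrix $(d(\alpha,\beta))_{\alpha,\beta\in\tau}$
is irreducible and so has a positive eigenvector. Assigning to each vertex the entry of its color
gives a positive eigenvector of the adjacency matrix with the same eigenvalue, and this eigenvalue
must be the spectral radius. This proves Part~2. Part~3 follows from Parts 1 and~2.
\end{proof}

We will use without further mention that CR-equivalence preserves the spectral radius,
$\tau$-purity, and the existence of a $\tau$-component.

For a connected graph $F$ and a type $\tau$, let
$$
A_\tau(F)=\{v\in V(F)\,:\,F\setminus v\text{ has a $\tau$-component}\}.
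$$
We first bound the number of cut vertices in this set. Counting cut vertices by the components they
split off is a familiar device for ordinary cards; cf.~\cite{BowlerBFM11}. Components of the same type
can have different orders, so we compare them using~\eqref{eq:PF}.

\begin{lemma}\label{lem:cut}
Let $F$ be connected. For each $v\in A_\tau(F)$, let $M_v$ be the vertex set of some
$\tau$-component of $F\setminus v$, and let $D_v=V(F)\setminus M_v$.
\begin{enumerate}[\bf 1.]
\item The sets $M_v\cup\{v\}$ are pairwise disjoint, or the sets $D_v$ are pairwise disjoint.
\item The number of cut vertices in $A_\tau(F)$ is at most the number of non-cut vertices
outside $A_\tau(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{1.} Both $M_v\cup\{v\}$ and $D_v$ contain $v$ and induce connected subgraphs of $F$.
Consider distinct $v,w\in A_\tau(F)$. Suppose that $w\in M_v$ and $v\notin M_w$. Then the connected set
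$M_w\cup\{w\}$ avoids $v$ and meets $M_v$, so it lies in $M_v$. Thus $M_w\subsetneq M_v$, contrary to
\eqref{eq:PF}. This leaves two possibilities.
\begin{itemize}
\item $w\notin M_v$ and $v\notin M_w$. The connected set $M_v\cup\{v\}$ avoids $w$ and is not contained
in $M_w$. Hence it is disjoint from $M_w\cup\{w\}$.
\item $w\in M_v$ and $v\in M_w$. The connected set $D_v$ avoids $w$ and meets $M_w$. Hence it lies in
$M_w$ and is disjoint from $D_w$. In this case we say that $v$ and $w$ \emph{face} each other.
\end{itemize}
In particular, $v$ and $w$ face each other whenever $M_v\cap M_w\ne\emptyset$.

It remains to show that if one pair $v,w$ is facing, then so are all pairs. Let $z$ be a third vertex of
$A_\tau(F)$. Since $D_v\cap D_w=\emptyset$, it lies in $M_v$ or $M_w$, say in $M_v$. Then $z$ faces $v$.
Consequently $v\in M_z\cap M_w$, and $z$ faces $w$ as well. Finally, any two such vertices $z,z'$ face
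each other because $v\in M_z\cap M_{z'}$.

\textit{2.} Every component of $F\setminus v$ contains a non-cut vertex of $F$, for example, a vertex
of this component farthest from $v$. Take the family of disjoint sets given by Part~1.
The set indexed by $v$ contains $v$ and hence no other vertex of $A_\tau(F)$. If $v$ is a cut vertex,
this set also contains a whole component of $F\setminus v$, and therefore a non-cut vertex
outside $A_\tau(F)$.
\end{proof}

No linear bound of this kind holds for the non-cut vertices in $A_\tau(F)$, as the cycles show.
The following lemma says, however, that if almost all cards of a graph have the same type, then this
type cannot be realized on very few vertices. It is the source of the square root in
Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:key}
Let $R$ be a $\tau$-pure graph on $r$ vertices, none of them isolated. Let $F$ be a graph such that
$F\setminus u$ is $\tau$-pure for all but at most $b$ vertices $u$. Then
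$$
|F|-1\le r(r+b-1).
$$
If $R$ is regular, then $|F|-1\le r+b$.
\end{lemma}

\begin{proof}
Let $P$ be the set of vertices $u$ for which $F\setminus u$ is $\tau$-pure. If $|P|\le r+1$, then
$|F|-1\le r+b$, which implies both bounds because $r\ge2$. Suppose that $|P|\ge r+2$, and fix $u\in P$.

All degrees in a $\tau$-pure graph are at most $r-1$. Deleting another vertex of $P$, we see that
$u$ has at most $r$ neighbors in $F$. Hence some $w\in P\setminus\{u\}$ is not adjacent to $u$.
Deleting this $w$ shows that, in fact, $|N_F(u)|\le r-1$.

Let $\delta\ge1$ be the minimum degree of $R$, and hence of every $\tau$-pure graph. Choose a color
class $X$ of $F\setminus u$ whose vertices have degree $\delta$ in $F\setminus u$, and a color class
$Y$ of $F\setminus u$, possibly equal to $X$, containing a neighbor of a vertex of $X$. Consider the
$e>0$ ordered pairs $(x,y)\in X\times Y$ of adjacent vertices. Each of them satisfies
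$$
x\in N_F(u)\quad\text{or}\quad y\notin P,
$$
since otherwise $x$ would have degree $\delta-1$ in the $\tau$-pure graph $F\setminus y$.
Every $x\in X$ is the first entry of exactly $e/|X|$ pairs, and every $y\in Y$ is the second entry of
exactly $e/|Y|$ pairs. Therefore
$$
e\le(r-1)\frac e{|X|}+b\,\frac e{|Y|},
$$
which gives $\min(|X|,|Y|)\le r+b-1$. On the other hand, Part~2 of Lemma~\ref{lem:types} shows that
each color class of $F\setminus u$ has at least $(|F|-1)/r$ vertices. If $R$ is regular, there is only
one class, and it has $|F|-1$ vertices.
\end{proof}

The last two lemmas combine as follows.

\begin{lemma}\label{lem:safe}
Let $\tau$ be the type of a connected graph with at most $\ell$ vertices. Then every connected graph $F$
has at least $|F|/(2\ell)-\ell$ vertices outside $A_\tau(F)$.
\end{lemma}

\begin{proof}
We can assume that $|F|\ge3$. Let $s$ be the number of vertices outside $A_\tau(F)$. By Part~2 of
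Lemma~\ref{lem:cut}, all but at most $2s$ vertices are non-cut vertices in $A_\tau(F)$. For each such
vertex $u$, the graph $F\setminus u$ is connected and has type $\tau$. If $\tau$ is the type of the
one-vertex graph, there is no such $u$, and $|F|\le2s$. Otherwise Lemma~\ref{lem:key} gives
$|F|\le\ell(\ell+2s)$. Either inequality implies the required bound.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Suppose that a connected graph $G$ and a disconnected graph $H$, both on $n\ge3$ vertices, have exactly
$n-f$ common CR-cards. We have to show that $n\le4f^2$, and that $n\le3f+3$ if $n-1$ is prime.

Fix a one-to-one correspondence $v\mapsto v'$ between $n-f$ vertices of $G$ and $n-f$ vertices of $H$
such that
$$
\cor(G\setminus v)=\cor(H\setminus v').
$$
Call these vertices \emph{matched}. Let $P$ be the set of matched non-cut vertices of $G$, and $Q$ the
set of matched cut vertices. Thus $n=|P|+|Q|+f$.

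Suppose first that $P=\emptyset$, so that $G$ has at most $f$ non-cut vertices. Take two components
of $H$, of types $\sigma_1$ and $\sigma_2$. Deleting a vertex leaves at least one of them intact, and
hence $Q\subseteq A_{\sigma_1}(G)\cup A_{\sigma_2}(G)$. By Part~2 of Lemma~\ref{lem:cut}, $|Q|\le2f$.
Therefore $n\le3f$, which implies both bounds.

From now on, fix $u\in P$ and let $\tau$ be the type of $G\setminus u$. Write $H=H_1+R$, where $H_1$ is
the component containing $u'$. Let $\sigma$ be the type of $H_1$, and let $r=|R|$.

Suppose that $|H_1|=1$. For every matched $v\ne u$, the graph $G\setminus v$ then has an isolated vertex,
so $v$ is a cut vertex belonging to $A_\sigma(G)$. Thus $P=\{u\}$, and Part~2 of Lemma~\ref{lem:cut} gives
$|Q|\le f+1$. Therefore $n\le2f+2$. Since $n\ge3$, we have $f\ge1$, and both bounds follow again.

We are left with the main case $|H_1|\ge2$. As $H\setminus u'$ is $\tau$-pure, so are $H_1\setminus u'$
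and $R$. By \eqref{eq:PF},
\begin{equation}\label{eq:gap}
\rho(R)=\rho(\tau)<\rho(\sigma).
\end{equation}
The connected graph $G\setminus u$ has at least two vertices, so $R$ has no isolated vertex. It follows
that $n\ge4$. Then $G\setminus u$ has a vertex of degree at least $2$, and so does $R$. Thus $r\ge3$.

\begin{claim}\label{cl:P}
If $w\in P$, then $w'\in V(H_1)$, and both $G\setminus w$ and $H_1\setminus w'$ are $\tau$-pure.
\end{claim}

\begin{subproof}
Since $G\setminus w$ is connected, $H\setminus w'$ is pure. If $w'$ were in $R$, this graph would be the
union of $H_1$ and the nonempty graph $R\setminus w'$, whose spectral radius is smaller by
\eqref{eq:gap}. Hence $w'\in V(H_1)$. The components of $R$ are now components of $H\setminus w'$, which
is therefore $\tau$-pure.
\end{subproof}

Split $Q$ into $Q_1=\{v\in Q:v'\in V(H_1)\}$ and $Q_2=\{v\in Q:v'\in V(R)\}$.

\begin{claim}\label{cl:Q1}
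$|Q_1|\le f$.
\end{claim}

\begin{subproof}
For $v\in Q_1$, the components of $R$ are components of $H\setminus v'$. Together with
Claim~\ref{cl:P}, this gives $P\cup Q_1\subseteq A_\tau(G)$. In particular, every non-cut vertex outside
$A_\tau(G)$ is unmatched. Now apply Part~2 of Lemma~\ref{lem:cut}.
\end{subproof}

\begin{claim}\label{cl:Q2}
$|Q_2|\le f/(r-1)$ and $r\le f+1$.
\end{claim}

\begin{subproof}
Let $v\in Q_2$. By \eqref{eq:gap},
$$
\mu_\sigma(G\setminus v)=\mu_\sigma(H_1+R\setminus v')=n-r.
$$
For each $w\in P\cup Q_1$, we have $\rho(G\setminus w)=\rho(H_1\setminus w'+R)<\rho(\sigma)$ by
\eqref{eq:PF} and \eqref{eq:gap}. A $\sigma$-component of $G\setminus v$ thus cannot be a subgraph of
$G\setminus w$. In other words, every such component contains all of $P\cup Q_1$, including $u$.
It follows that there is exactly one, and that its vertex set $M_v$ has size $n-r$.

The set $D_v=V(G)\setminus M_v$ has size $r$, contains $v$, and avoids $P\cup Q_1$. Since all the sets
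$M_v$ with $v\in Q_2$ contain $u$, Part~1 of Lemma~\ref{lem:cut} shows that the corresponding sets $D_v$
are pairwise disjoint. Hence the $r-1$ vertices of $D_v\setminus\{v\}$ avoid $Q_2$ as well, and are
unmatched. This proves that $(r-1)|Q_2|\le f$.

If $Q_2\ne\emptyset$, we obtain $r\le f+1$. If $Q_2=\emptyset$, then by Claim~\ref{cl:P} all vertices of
$R$ are unmatched, and $r\le f$.
\end{subproof}

As $2\le r-1\le f$, we have $(r-1)+f/(r-1)\le f+1$. Set $g=n-|P|=f+|Q_1|+|Q_2|$.
Claims \ref{cl:Q1} and \ref{cl:Q2} now yield
\begin{equation}\label{eq:g}
g\le2f+\frac f{r-1},\qquad r+\frac f{r-1}\le f+2.
\end{equation}
By Claim~\ref{cl:P}, Lemma~\ref{lem:key} applies to $F=H_1$ with $b=|H_1|-|P|=g-r$. It gives
$n-r-1\le r(g-1)$. Using \eqref{eq:g}, we conclude that
\begin{align*}
n\le1+rg&\le1+f+(2f-1)r+\Big(r+\frac f{r-1}\Big)\\
&\le1+f+(2f-1)(f+1)+(f+2)=2f^2+3f+2.
\end{align*}
This is at most $4f^2$ because $f\ge2$.

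Finally, let $n-1$ be prime. Each color has the same proportion in $G\setminus u$ as in $R$. The orders
$n-1$ and $r\le n-2$ of these graphs are coprime, so this proportion is $0$ or~$1$. Thus $R$ is regular,
and Lemma~\ref{lem:key} gives $n-r-1\le g$. By \eqref{eq:g}, $n\le3f+3$. Theorem~\ref{thm:main} is proved.

\section{Proof of Theorem \ref{thm:tight}}

The preceding proof suggests looking for a graph $F$ all of whose cards have the type of a graph $R$
with only $O(\sqrt{|F|})$ vertices. We construct such a pair and then join $F$ to $R$ in a way that
changes few CR-cards.

Let $q=2^t$, where $t\ge3$ is odd. The set $\Gamma=\Fq\times\Fq$ with the operation
$$
(a,b)+(c,d)=(a+c,\ b+d+ac)
$$
is an abelian group, in which $-(a,b)=(a,b+a^2)$. Partition its nonzero elements into the sets
\begin{align*}
S&=\{(a,ca^2):a\ne0,\ c\in\{0,1\}\},\\
Z&=\{(0,b):b\ne0\},\\
W&=\{(a,ca^2):a\ne0,\ c\notin\{0,1\}\}.
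\end{align*}
Note that $S=-S$, $|S|=2q-2$, and $|\Gamma\setminus W|=3q-2$. Let $F$ be the Cayley graph of $\Gamma$
in which two elements are adjacent if their difference is in~$S$.

This is a known graph. The group $\Gamma$ is the additive group of the Galois ring of characteristic $4$
and order $q^2$, and $S$ consists of the Teichm\"uller units and their negatives. The additive
properties of this set underlie the $\mathbb Z_4$-linear Preparata codes of Hammons et
al.~\cite{HammonsKCSS94}, and $F$ is studied as an expander by Satake \cite{Satake19}. We verify
directly what we need.

\begin{claim}\label{cl:cayley}
The partition $S,Z,W$ of $F\setminus 0$ is equitable with matrix
$$
B=\begin{pmatrix}0&1&2q-4\\ 2&0&2q-4\\ 4&2&2q-8\end{pmatrix}.
$$
\end{claim}

\begin{subproof}
Since $F$ is $(2q-2)$-regular and $N_F(0)=S$, the third column follows from the first two.
For $s\ne0$, the map $(a,b)\mapsto(sa,s^2b)$ is an automorphism of $\Gamma$ preserving $S$, $Z$,
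and $W$. Every element of $\Fq$ is a square, so it suffices to consider the vertices $(0,1)$ and
$(1,c)$ for $c\in\Fq$. Below, $x$ ranges over $\Fq\setminus\{0\}$ and $\varepsilon$ over $\{0,1\}$.

The neighbors of $(0,1)$ are the vertices $(x,1+\varepsilon x^2)$. None is in $Z$, and those in $S$ are
exactly the two with $x=1$. This gives the second row.

The neighbors of $(1,c)$ are the vertices $(1+x,\,c+x+\varepsilon x^2)$. For $x=1$ we obtain $(0,c)$ and
$(0,c+1)$. Exactly one of these is in $Z$ if $c\in\{0,1\}$, and both are in $Z$ otherwise.
For $x\ne1$, the neighbor is not in $Z$, and it is in $S$ if and only if
$$
c+x+\varepsilon x^2=\eta(1+x^2)
$$
for some, necessarily unique, $\eta\in\{0,1\}$. For $(\varepsilon,\eta)=(0,0),(1,1),(1,0),(0,1)$, this
equation reads, respectively,
$$
x=c,\qquad x=c+1,\qquad x^2+x=c,\qquad x^2+x=c+1.
$$
Recall that $x^2+x=a$ has two solutions in $\Fq$ if the trace of $a$ over $\mathbb F_2$ is $0$, and none
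otherwise. As $t$ is odd, the trace of $1$ is $1$, and so exactly one of the last two equations is
solvable. There are thus four solutions $(x,\varepsilon,\eta)$ with $x\in\Fq$. If $c\in\{0,1\}$, all of
them have $x\in\{0,1\}$ and must be discarded. If $c\notin\{0,1\}$, none of them does. This gives the
first and the third row.
\end{subproof}

We now realize $B$ on a graph $R$ with $2q+2$ vertices. Take two disjoint paths on three vertices.
Let $S'$ consist of their four ends and $Z'$ of their two middle vertices. Add a complete multipartite
graph on a set $W'$ of $2q-4$ new vertices, with all parts of size $4$. Join every vertex of $W'$ to
every vertex of $S'\cup Z'$. The partition $S',Z',W'$ of the resulting graph $R$ is equitable with
matrix~$B$.

Let $H=F+R$, a disconnected graph on $n=q^2+2q+2$ vertices. Choose an edge $yz$ of $F$ and an edge $y'z'$
of $R$ with $y',z'\in W'$. Let $G$ be obtained from $H$ by replacing these two edges with $yy'$ and $zz'$.
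The graph $F$ is connected by Claim~\ref{cl:cayley}, and it has no bridge because its degrees are even.
The graph $R$ also stays connected after the removal of $y'z'$. Hence $G$ is connected.

Translations are automorphisms of $F$. Therefore, for every $v\in\Gamma$, the partition
$$
(v+S)\cup S',\qquad(v+Z)\cup Z',\qquad(v+W)\cup W'
$$
of $H\setminus v$ is equitable with matrix $B$. Suppose that $y,z\in v+W$. Then $y,z,y',z'$ all lie in
the third cell, and the exchange of edges does not change the number of neighbors of any vertex in any
cell. The same partition is thus equitable with matrix $B$ in $G\setminus v$, and
$\cor(G\setminus v)=\cor(H\setminus v)$.

The condition $y,z\in v+W$ fails for at most $2(3q-2)$ elements $v\in\Gamma$. Consequently, the number of
common CR-cards of $G$ and $H$ is at least
$$
q^2-(6q-4)=n-(8q-2)>n-8\sqrt n.
$$
Theorem~\ref{thm:tight} is proved.

\section{Proof of Theorem \ref{thm:small}}

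By Theorem~\ref{thm:main}, we can assume that $\ell\ge2$. Let $k=n-\ell$. Suppose that a connected graph
$G$ and a disconnected graph $H$ on $n$ vertices have the same multiset of $k$-vertex induced subgraphs
up to CR-equivalence. As for ordinary decks \cite{GroenlandJST23}, the first step is to find a small
component in~$H$.

\begin{claim}\label{cl:smallcomp}
$H$ has a component with at most $\ell$ vertices.
\end{claim}

\begin{subproof}
Let $\rho^*>0$ be the largest spectral radius of a $k$-vertex induced subgraph; it is the same for $G$
and $H$. In $G$, every subgraph attaining $\rho^*$ is connected. Otherwise one of its components would
have spectral radius $\rho^*$ and could be enlarged to a connected $k$-vertex induced subgraph,
contrary to \eqref{eq:PF}. Hence, in $H$, every subgraph attaining $\rho^*$ is pure.

Let $H_1$ be a component with $\rho(H_1)=\rho(H)$. It suffices to show that $|H_1|\ge k$. Suppose not.
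Choose distinct vertices $x,y$ outside $H_1$ such that $x$ is isolated or adjacent to $y$. Let $Y$ be a
$k$-vertex induced subgraph of $H$ containing $H_1$ and $x$, but not $y$. Then $\rho(Y)=\rho(H)=\rho^*$.
The component of $x$ in $Y$ is a single vertex or a proper subgraph of a component of $H$, so its
spectral radius is less than $\rho^*$. Thus $Y$ is not pure, a contradiction.
\end{subproof}

Let $R$ be a component given by Claim~\ref{cl:smallcomp}, and let $\tau$ be its type. Call a sequence of
$\ell$ distinct vertices of a graph \emph{clean} if deleting them leaves no $\tau$-component. By our
assumption, $G$ and $H$ have equally many clean sequences. In $H$, a clean sequence must meet $R$, so
there are at most $\ell^2n^{\ell-1}$ of them.

\begin{claim}\label{cl:clean}
$G$ has at least $(n/(4\ell))^\ell$ clean sequences.
\end{claim}

\begin{subproof}
Fix a spanning tree $T$ of $G$. Since $\sum_v(\deg_Tv-1)=n-2$, at most $n/(8\ell)$ vertices have degree
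greater than $8\ell$ in $T$. We choose $v_1,\ldots,v_\ell$ one at a time, writing
$G_j=G\setminus\{v_1,\ldots,v_j\}$. As $v_{j+1}$ we allow any vertex of $G_j$ that has degree at most
$8\ell$ in $T$ and lies outside $A_\tau(F)$, where $F$ is its component in $G_j$. Since $G_0$ is
connected, $G_1$ has no $\tau$-component, and no later step creates one. Every sequence obtained in this
way is therefore clean.

For $j<\ell$, the graph $G_j$ has at most $1+j(8\ell-1)\le8\ell^2$ components, because this is true of
the forest $T\setminus\{v_1,\ldots,v_j\}$. Applying Lemma~\ref{lem:safe} to each component, we find at
least
$$
\frac{n-\ell}{2\ell}-8\ell^3-\frac n{8\ell}\ge\frac n{4\ell}
$$
choices for $v_{j+1}$. The inequality holds because $n\ge(4\ell)^4$.
\end{subproof}

Comparing the two counts gives $n\le\ell^2(4\ell)^\ell<(4\ell)^{\ell+2}$, contrary to the hypothesis of
Theorem~\ref{thm:small}.

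\section{Proof of Theorem \ref{thm:comp}}

We use induction on $n$. Fix a bijection $v\mapsto v'$ from $V(G)$ to $V(H)$ with
$\cor(G\setminus v)=\cor(H\setminus v')$. Every edge survives in exactly $n-2$ cards, so $G$ and $H$ have
equally many edges. It follows that $v$ and $v'$ have the same degree, and $G$ and $H$ have the same
degree sequence. If one of the graphs is connected, then both are by Theorem~\ref{thm:main}, and we are
done. We can thus assume that both are disconnected, and also that they have at least one edge.

The spectral radius of a disconnected graph is the largest spectral radius of its cards. Hence $G$ and
$H$ have the same spectral radius $\lambda>0$. For any graph $X$, let $X^+$ be the union of its components
of spectral radius $\lambda$, and let $X^-$ be the union of the others; either can be empty. By
Lemma~\ref{lem:types}, $\cor(X)$ determines $\cor(X^+)$ and $\cor(X^-)$. Write $G_v$ for the component of
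$G$ containing $v$. By \eqref{eq:PF},
\begin{equation}\label{eq:pm}
\begin{aligned}
(G\setminus v)^+&=G^+\setminus V(G_v),&\quad(G\setminus v)^-&=G^-+G_v\setminus v
 &&\quad\text{if }v\in V(G^+),\\
(G\setminus v)^+&=G^+,&\quad(G\setminus v)^-&=G^-\setminus v&&\quad\text{if }v\in V(G^-).
\end{aligned}
\end{equation}
The same notation and formulas apply to $H$.

\begin{claim}\label{cl:empty}
$G^-$ is empty if and only if $H^-$ is empty.
\end{claim}

\begin{subproof}
By symmetry, it suffices to rule out that $G^-$ is empty while $h=|H^-|>0$. In that case,
\eqref{eq:pm} shows that $|G_v|=h$ if $v'\in V(H^-)$, and $|G_v|>h$ if $v'\in V(H^+)$.

Fix $v$ with $v'\in V(H^-)$, and let $\sigma$ be the type of $G_v$. The graphs $G\setminus V(G_v)$ and
$H^+$ are CR-equivalent, which has two consequences. First, $G_v$ and $H^-$ have the same degree
sequence. Second, $\mu_\sigma(H)<\mu_\sigma(G)$. Since $\rho(\sigma)=\lambda$, deleting a vertex of $H$
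cannot increase $\mu_\sigma$. Hence $\mu_\sigma(G\setminus x)<\mu_\sigma(G)$ for every vertex $x$ of $G$,
which means that $G$ is $\sigma$-pure.

As $H^+$ is nonempty, $G$ has a component $F$ with more than $h$ vertices. Let $x$ be a non-cut vertex of
$F$. Then $x'\in V(H^+)$, and by \eqref{eq:pm} the connected graph $F\setminus x$ is CR-equivalent to
$H^-+H_{x'}\setminus x'$. Thus all components of $H^-$ have the type of $F\setminus x$. Using Part~2 of
Lemma~\ref{lem:types}, we see that each degree occurs in the same proportion in the four graphs
$$
F\setminus x,\qquad H^-,\qquad G_v,\qquad F.
$$
The orders of the first and the last are coprime, so each of these proportions is $0$ or $1$. Therefore
$F$ and $F\setminus x$ are regular of the same degree. This is impossible, since $x$ has a neighbor
in~$F$.
\end{subproof}

\begin{claim}\label{cl:top}
$\cor(G^+)=\cor(H^+)$, and the bijection $v\mapsto v'$ takes $V(G^+)$ onto $V(H^+)$.
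\end{claim}

\begin{subproof}
Suppose that $G^-$ and $H^-$ are nonempty. By \eqref{eq:pm}, the vertices of $G^-$ are exactly those
maximizing $|(G\setminus v)^+|$, and for them $(G\setminus v)^+=G^+$. The same holds in $H$, and both
assertions follow.

By Claim~\ref{cl:empty}, the only other case is that $G=G^+$ and $H=H^+$. As $G$ is disconnected, the
types of its components are exactly the types of spectral radius $\lambda$ that occur in its cards. Hence
the same types occur in $G$ and $H$. If there is just one type $\sigma$, then
$\mu_\sigma(G)=n=\mu_\sigma(H)$. If there are several, then each of them satisfies
$$
\mu_\sigma(G)=\max_v\mu_\sigma(G\setminus v)=\max_v\mu_\sigma(H\setminus v')=\mu_\sigma(H).
$$
In both cases, Part~3 of Lemma~\ref{lem:types} applies.
\end{subproof}

For $v\in V(G^+)$ and every type $\sigma$, Claim~\ref{cl:top} and \eqref{eq:pm} give
$$
\mu_\sigma(G_v)=\mu_\sigma(G^+)-\mu_\sigma((G\setminus v)^+)
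=\mu_\sigma(H^+)-\mu_\sigma((H\setminus v')^+)=\mu_\sigma(H_{v'}).
$$
Thus $\cor(G_v)=\cor(H_{v'})$. It follows that $G^+$ and $H^+$ have equally many vertices in components
of any given CR-equivalence class, and hence equally many such components. We can therefore pair their
components so that all pairs are CR-equivalent.

The remaining graphs $G^-$ and $H^-$ have the same degree sequence and fewer than $n$ vertices. If they
have at most two vertices, they are isomorphic. Otherwise, Claim~\ref{cl:top} and \eqref{eq:pm} show that
$\dcor(G^-)=\dcor(H^-)$, and the induction hypothesis pairs their components as required.
Theorem~\ref{thm:comp} is proved.

\begin{thebibliography}{99}

\bibitem{AKV24}
V.~Arvind, J.~K\"obler, and O.~Verbitsky.
On the expressibility of the reconstructional color refinement.
arXiv:2406.09351, 2024.

\bibitem{BowlerBFM11}
A.~Bowler, P.~Brown, T.~Fenner, and W.~Myrvold.
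Recognizing connectedness from vertex-deleted subgraphs.
\emph{Journal of Graph Theory}, 67(4):285--299, 2011.

\bibitem{CottaMR21}
L.~Cotta, C.~Morris, and B.~Ribeiro.
Reconstruction for powerful graph representations.
In \emph{Advances in Neural Information Processing Systems}, volume~34, pages 1713--1726, 2021.

\bibitem{GodsilR01}
C.~Godsil and G.~Royle.
\emph{Algebraic Graph Theory}. Springer, 2001.

\bibitem{GroenlandJST23}
C.~Groenland, T.~Johnston, A.~Scott, and J.~Tan.
Reconstruction from smaller cards.
arXiv:2103.13359, 2023.

\bibitem{HammonsKCSS94}
A.~R. Hammons, Jr., P.~V. Kumar, A.~R. Calderbank, N.~J.~A. Sloane, and P.~Sol\'e.
The $\mathbb Z_4$-linearity of Kerdock, Preparata, Goethals, and related codes.
\emph{IEEE Transactions on Information Theory}, 40(2):301--319, 1994.

\bibitem{Harary64}
F.~Harary.
On the reconstruction of a graph from a collection of subgraphs.
In \emph{Theory of Graphs and its Applications}, pages 47--52. Academic Press, 1964.

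\bibitem{ImmermanL90}
N.~Immerman and E.~Lander.
Describing graphs: A first-order approach to graph canonization.
In \emph{Complexity Theory Retrospective}, pages 59--81. Springer, 1990.

\bibitem{Kelly57}
P.~J. Kelly.
A congruence theorem for trees.
\emph{Pacific Journal of Mathematics}, 7:961--968, 1957.

\bibitem{MorrisRFHLRG19}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe.
Weisfeiler and Leman go neural: Higher-order graph neural networks.
In \emph{Proc.\ AAAI'19}, pages 4602--4609, 2019.

\bibitem{Satake19}
S.~Satake.
On expander Cayley graphs from Galois rings.
arXiv:1902.03423, 2019.

\bibitem{ScheinermanU97}
E.~R. Scheinerman and D.~H. Ullman.
\emph{Fractional Graph Theory}. Wiley, 1997.

\bibitem{SpinozaW19}
H.~Spinoza and D.~B. West.
Reconstruction from the deck of $k$-vertex induced subgraphs.
\emph{Journal of Graph Theory}, 90(4):497--522, 2019.

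\bibitem{Ulam60}
S.~M. Ulam.
\emph{A Collection of Mathematical Problems}. Interscience, 1960.

\end{thebibliography}

\end{document}
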